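\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\langle Y\rangle}
\newcommand{\sgn}{\operatorname{sign}}

\title{\bf Exact Berry--Esseen Rates and Moderate Deviations for Catoni's Mean Estimator under a Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Li and Xu (2026) bounded the error of the normal approximation to Catoni's mean estimator. We determine the exact order of this error, up to an additive term of order $n^{-1/2}$, for every distribution with finite variance. The upper bound holds with centering at the true mean, and the lower bound holds for every centering. We also prove a Cram\'er-type expansion that needs no exponential moment. Under Catoni's tuning its skewness term cancels, and the upper bound $(1+o(1))(1-\Phi(z))$ for the tail holds up to $z=o(n^{1/4})$ with only two moments. For the estimator with estimated variance, we obtain Berry--Esseen and moderate deviation bounds of the same form as for Student's statistic, at tunings where the earlier bounds do not tend to zero.
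\end{abstract}

\tableofcontents

\section{Introduction}
Let $X_1,\dots,X_n$ be i.i.d.\ with mean $u$ and variance $\sigma^2\in(0,\infty)$. When the tails are heavy, a few observations can move the sample mean far from $u$. In the tradition of \cite{Huber}, \cite{Catoni} limited their influence by estimating $u$ with a root $\hat\theta$ of
\begin{equation}\label{eq-def}
\sum_{i=1}^n\varphi\big(a(X_i-\theta)/\sigma\big)=0.
\end{equation}
Here $a=a_n>0$ is a tuning parameter, and $\varphi$ is continuous and non-decreasing with
\begin{equation}\label{eq-env}
-\log(1-x+x^2/2)\le\varphi(x)\le\log(1+x+x^2/2),\qquad x\in\R .
\end{equation}
Put $\lambda=\sqrt n\,a$. Catoni showed that for $\lambda\approx z\ll\sqrt n$, the error exceeds $z\sigma/\sqrt n$ with probability at most $e^{-(1+o(1))z^2/2}$. The values of $\lambda$ that give robustness are therefore of order one or larger. If $\sigma$ is unknown, one replaces it in \eqref{eq-def} by $\hat\sigma$, where $\hat\sigma^2=(n-1)^{-1}\sum_i(X_i-\bar X)^2$. We call the resulting root $\hat\theta_s$.

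The closest work to ours is \cite{CLX}. Let $u_n$ solve $\e\varphi(a(X_1-u_n)/\sigma)=0$, let $Y=(X_1-u)/\sigma$, and put
\[
\beta_2=\e[Y^2;|Y|\ge\sqrt n],\qquad \beta_3=n^{-1/2}\e[|Y|^3;|Y|\le\sqrt n].
\]
For bounded $\lambda$, their Theorem 2.1 bounds the Kolmogorov distance between $\sqrt n(\hat\theta-u_n)/\sigma$ and $N(0,1)$ by $C(\beta_2+\beta_3)$, with $C$ depending on the distribution. Their Theorem 2.4 gives moderate deviations up to order $n^{1/6}$ if $\e e^{t_0\sqrt{|X_1|}}<\infty$. All their bounds with centering at $u$, including those for $\hat\theta_s$, contain an additive term of order at least $\lambda$. These bounds do not tend to zero under Catoni's tuning.

Several results are known for related estimators. \cite{ZBFL} proved moderate deviations for the adaptive Huber estimator in the range $o(n^{1/6})$ under a third moment. \cite{GSS} proved a refined theorem for general self-normalized sums with third moments, and applied it to Studentized winsorized means with a deterministic threshold. \cite{VPZ} found the minimax exponential rate of the error probability under a variance bound.

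This paper makes three contributions.
(i) We replace $\beta_2+\beta_3$ by the exact rate, with a matching lower bound and with centering at $u$. For regular $\varphi$ we also treat unbounded $\lambda$, and obtain a necessary and sufficient condition for asymptotic normality.
(ii) We prove a Cram\'er-type expansion whose skewness term is proportional to $z(z^2-\lambda^2)$. At $\lambda=z$ it vanishes, and the normal range can extend from $o(n^{1/6})$ to $o(n^{1/4})$.
(iii) For $\hat\theta_s$ we multiply the term $\lambda$ by a factor that tends to zero with $a$, assuming only a finite variance.
The regression model of \cite{CLX} is not considered here.

Several ideas are borrowed. The functional that describes the exact rate is the one known for sums; see \cite{Hall} and \cite{HB}, and \cite{HW} for Student's statistic. The reduction of a monotone $M$-estimator to a sum is classical and is also used by \cite{CLX}. Recovering the factor $1/z$ missing from a Chernoff bound by exponential tilting follows \cite{BR} and \cite{Tal}. Part (iii) rests on the theorem of \cite{JSW}, and on their way of removing large summands by the Cauchy--Schwarz inequality.

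Section \ref{sec-main} states the results. Section \ref{sec-known} proves those for known variance, and Section \ref{sec-self} those for unknown variance.

\section{Main Results}\label{sec-main}
The following assumption is in force throughout.
\begin{assu}\label{as-1}
The function $\varphi$ is continuous, non-decreasing and satisfies \eqref{eq-env}. Moreover $n\ge2$ and $0<a\le1$.
\end{assu}
If a root is not unique, any measurable choice is allowed. Write
\[
T=\sqrt n(\hat\theta-u)/\sigma,\qquad T_s=\sqrt n(\hat\theta_s-u)/\hat\sigma,
\]
with $T_s=0$ if $\hat\sigma=0$. The positive constants $c,C$, and those implied by $O(\cdot)$, are absolute unless stated otherwise. When a hypothesis involves a number $K$, they may depend on $K$. Replacing $X_i$ by $-X_i$ and $\varphi(x)$ by $-\varphi(-x)$ turns each result on upper tails into one on lower tails.

For $s>0$ define
\[
L(s)=\e[Y^2\min(1,s|Y|)],\quad Q(s)=\e[Y^2\min(1,s^2Y^2)],\quad \kappa(s)=\e[Y^3;s|Y|\le1].
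\]
The functions $L$ and $Q$ are non-decreasing and vanish at $0+$, while $L(s)/s$ and $Q(s)/s^2$ are non-increasing. From $\e[Y^2;|Y|>1/2]\ge3/4$ and the Cauchy--Schwarz inequality, for $s\le1$,
\begin{equation}\label{eq-LQ}
L(s)\ge 3s/8,\qquad s|\kappa(s)|\le L(s),\qquad s^2/8\le L(s)^2\le Q(s)\le L(s).
\end{equation}

\subsection{Berry--Esseen bounds with known variance}
Define $\tau\ge3$ by $L(1/\tau)=1/8$. This number depends only on the law of $Y$. Put
\[
k_n=n^{-1/2}\kappa(n^{-1/2}),\qquad \delta_n=Q(n^{-1/2})+|k_n|,
\]
\[
D_n(m)=\sup_{z\in\R}\big|\p\big(\sqrt n(\hat\theta-m)/\sigma\le z\big)-\Phi(z)\big| .
\]

\begin{theo}\label{th-exact}
Suppose that $\lambda\le K$. Then
\begin{equation}\label{eq-up}
\max\{D_n(u),D_n(u_n)\}\le C(\delta_n+\tau n^{-1/2}).
\end{equation}
If also $\delta_n\le c$, then
\begin{equation}\label{eq-low}
\inf_{m\in\R}D_n(m)\ge c\,\delta_n-C\tau n^{-1/2}.
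\end{equation}
In particular, for every fixed law with finite variance and for $m\in\{u,u_n\}$,
\[
D_n(m)+n^{-1/2}\asymp\delta_n+n^{-1/2}\qquad(n\to\infty).
\]
\end{theo}

\begin{remark}
The monotonicity properties of $L$ and \eqref{eq-LQ} give
\begin{equation}\label{eq-tau}
\delta_n+\min(1,\tau n^{-1/2})\le10L(n^{-1/2})\le10(\beta_2+\beta_3).
\end{equation}
So \eqref{eq-up} contains Theorem 2.1 of \cite{CLX}, with a constant free of the distribution and with either centering. It can also be of smaller order. For Student's $t_3$ law it gives $O(n^{-1/2})$, whereas $\beta_3\asymp n^{-1/2}\log n$.
\end{remark}

For unbounded $\lambda$ the bias can dominate. To describe the exact rate in that case we use a regularity condition. Catoni's widest and narrowest influence functions both satisfy it with $K=1$.
\begin{assu}\label{as-2}
The function $\varphi$ is locally absolutely continuous and $|\varphi'(x)-1|\le Kx^2$ almost everywhere.
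\end{assu}

\begin{theo}\label{th-gen}
For every $a\in(0,1]$,
\begin{equation}\label{eq-gen}
D_n(u)\le C\{L(n^{-1/2})+\lambda L(a)\}.
\end{equation}
Let $B_n=\sqrt n\,a^{-1}\e\varphi(aY)$ and $\rho_n=\delta_n+Q(a)+|B_n|$. Under Assumption \ref{as-2},
\begin{equation}\label{eq-two}
c\min(1,\rho_n)-C(\tau n^{-1/2}+a^2)\le D_n(u)\le C(\rho_n+\tau n^{-1/2}),
\end{equation}
where the lower bound requires $\delta_n+Q(a)\le c$.
\end{theo}

\begin{coro}\label{co-clt}
Fix the law of $X_1$ and let $n\to\infty$.

(i) Under Assumption \ref{as-2}, if $a\to0$, then $T\xrightarrow{d}N(0,1)$ if and only if $B_n\to0$. When $\e|Y|^3<\infty$ and $\e Y^3\ne0$, this is equivalent to $a=o(n^{-1/4})$.

(ii) If $Y$ is non-lattice, $\e|Y|^3<\infty$ and $\lambda\le K$, then uniformly in $z$,
\[
\p(T\le z)=\Phi(z)-\frac{\e Y^3}{6\sqrt n}(z^2-1-\lambda^2)\Phi'(z)+o(n^{-1/2}).
\]
Hence $\sqrt nD_n(u)=(1+\lambda^2)|\e Y^3|/(6\sqrt{2\pi})+o(1)$.
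\end{coro}
For comparison, Corollary 2.2 of \cite{CLX} gives asymptotic normality of $T$ when $a=o(n^{-1/2})$.

\subsection{Moderate deviations with known variance}
For $1\le z\le\sqrt n$ put $\Lambda=\max(\lambda,z)$, $b=\Lambda/\sqrt n$ and
\[
R=z\Lambda Q(b)+\Lambda L(b)/z+\Lambda^2L(b)^2+J .
\]
Here $J=0$ if $z\le\lambda$, and $J=n\e[e^{(z/\lambda)\varphi(aY)};\,zY>\sqrt n]$ if $z>\lambda$.

\begin{theo}\label{th-md}
If $1\le z\le\sqrt n$ and $R\le c$, then
\[
\frac{\p(T>z)}{1-\Phi(z)}=\exp\Big\{\frac{z(z^2-\lambda^2)\kappa(b)}{6\sqrt n}\Big\}\{1+O(R)\}.
\]
\end{theo}

\begin{remark}
Fix $\lambda>0$ and a law with $\e e^{t_0\sqrt{|X_1|}}<\infty$, and let the constants in this remark depend on both. Since $\varphi(x)\le2\sqrt x$ for $x\ge0$,
\[
J\le n^{-1}z^4\,\e\big[Y^4\exp\big(2zn^{-1/4}\sqrt{|Y|/\lambda}\big)\big].
\]
Thus $R=O(z^4/n+z/\sqrt n)$ for $1\le z\le cn^{1/4}$. For such tunings, this extends Theorem 2.4 of \cite{CLX} and identifies its leading error term. Their theorem also allows $\lambda\to0$ arbitrarily fast, and in that case $J$ need not be small.
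\end{remark}

For $z\ge0$ define
\begin{equation}\label{eq-Delta}
\Delta(z)=(1+z)^2L\big((1+z)/\sqrt n\big)+(1+z)\lambda L(a).
\end{equation}

\begin{coro}\label{co-md}
(i) If $0\le z\le\lambda$ and $\Delta(z)\le c$, then $\p(T>z)=(1-\Phi(z))\{1+O(\Delta(z))\}$.

(ii) Fix the law of $X_1$, let $1\le z=z_n=o(n^{1/4})$, and take $\lambda=z$. If
\begin{equation}\label{eq-iff}
z^2Q(z/\sqrt n)\to0,
\end{equation}
then $\p(T>z)\sim\p(T<-z)\sim1-\Phi(z)$. Under Assumption \ref{as-2}, condition \eqref{eq-iff} is also necessary for this conclusion.
\end{coro}
If $\e|Y|^\nu<\infty$ with $2<\nu\le4$, then $Q(s)\le s^{\nu-2}\e|Y|^\nu$, so \eqref{eq-iff} holds for $z=o(n^{1/2-1/\nu})$. Three moments give the range $o(n^{1/6})$, and four give $o(n^{1/4})$. The coverage of a confidence interval depends only on an upper bound for the tails, and for that two moments suffice.

\begin{theo}\label{th-one}
Let $1\le z\le\sqrt n$ and $a=z/\sqrt n$. For every law with finite variance,
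\[
\p(T\ge z)\le(1-\Phi(z))\,e^{z^4/n}\,\{1+CL(a)\}.
\]
\end{theo}
As $L\le1$, this gains a factor of order $1/z$ over Catoni's bound for $z\le n^{1/4}$, uniformly over all such laws. For a fixed law and $z=o(n^{1/4})$, the right side is $(1+o(1))(1-\Phi(z))$.

\begin{remark}
No estimator $\tilde\theta$ has Gaussian tails uniformly beyond the order $n^{1/4}$, even for bounded data. This follows from a standard two-point argument; compare the exponent in \cite{VPZ}. Let $t=z/\sqrt n=\sinh\vartheta$, and let $\p_\pm$ be the laws on $\{-\cosh\vartheta,\cosh\vartheta\}$ with means $\pm t$. Both have variance one. A sample whose signs sum to $S$ has probability $(2\cosh\vartheta)^{-n}e^{\pm\vartheta S}$. If $S_n$ denotes a simple random walk, then for $1\le z\le\sqrt n$,
\[
\p_-(\tilde\theta\ge0)+\p_+(\tilde\theta\le0)\ge(1+t^2)^{-n/2}\e e^{-\vartheta|S_n|}\ge c(1-\Phi(z))e^{z^4/(12n)}.
\]
The last step uses $\vartheta\le t$, $\p(|S_n|\le1/t)\ge c/z$ and $\log(1+t^2)\le t^2-t^4/6$.
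\end{remark}

\subsection{Berry--Esseen bounds and moderate deviations with unknown variance}
\begin{theo}\label{th-self}
If $z\ge0$ and $\Delta(z)\le c$, then
\begin{equation}\label{eq-smd}
\p(T_s>z)=(1-\Phi(z))\{1+O(\Delta(z))\},
\end{equation}
and the same holds for $\p(T_s\ge z)$. Moreover,
\begin{equation}\label{eq-sbe}
\sup_{z\in\R}|\p(T_s\le z)-\Phi(z)|\le C\{L(n^{-1/2})+\lambda L(a)\}\le C(1+\lambda^2)(\beta_2+\beta_3).
\end{equation}
\end{theo}
Theorems 2.6 and 2.7 of \cite{CLX} have $\lambda$ where Theorem \ref{th-self} has $\lambda L(a)$. If $\lambda\le K(1+z)$ and $0<\delta\le1$, then
\[
\Delta(z)\le C(1+z)^{2+\delta}n^{-\delta/2}\e|Y|^{2+\delta}.
\]
This is the bound of \cite{JSW} for the self-normalized sum itself.

\section{Proofs for known variance}\label{sec-known}
Let $Y_i=(X_i-u)/\sigma$, $\psi(y)=\varphi(ay)/a$ and $\langle y\rangle=\max(1,|y|)$, and let $Z$ be standard normal. By \eqref{eq-LQ}, replacing $Y$ by $\Y$ in $L(s)$ or $Q(s)$, $s\le1$, changes it by at most a constant factor. We always write $t=z/\sqrt n$, and we put
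\[
W(z)=n^{-1/2}\sum_{i=1}^n\{\psi(Y_i-t)+t\},\qquad \mu(z)=\e W(z).
\]
Then $\mu(0)=B_n$. The function $W(z)-z$ is non-increasing and vanishes at $T$, so
\begin{equation}\label{eq-sand}
\{W(z)>z\}\subset\{T>z\}\subset\{T\ge z\}\subset\{W(z)\ge z\}.
\end{equation}

\subsection{Preliminary lemmas}
\begin{lem}\label{le-phi}
Let $\varphi_+(x)=\log(1+x+x^2/2)$. For all $x\in\R$:

(a) $0\le\varphi_+(x)-\varphi(x)\le x^2\min(1,x^2)$ and $|\varphi_+'(x)-1|\le x^2$;

(b) $\frac23\min(1,|x|)\le|\varphi(x)|\le\varphi_+(|x|)\le|x|$ and $|\varphi(x)-x|\le|x|\min(1,x^2)$;

(c) $x^2-\varphi(x)^2\ge cx^2\min(1,x^2)$;

(d) $|\varphi(x)-x+x^3/6|\le Cx^4$.
\end{lem}
\begin{proof}
The two envelopes in \eqref{eq-env} differ by $\log(1+x^4/4)$, and $1-\varphi_+'(x)=x^2/(1+(1+x)^2)$. This gives (a). For $x\ge0$, integration yields
\[
x-x^3/3\le-\varphi_+(-x)\le\varphi(x)\le\varphi_+(x)\le x-cx\min(1,x^2).
\]
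Together with $\varphi(x)\ge\varphi(\min(x,1))$, this gives (b) and (c) for $x\ge0$. Negative $x$ follow by reflection. Part (d) follows from (a) and Taylor's formula for $\varphi_+$ when $|x|\le1$, and from (b) otherwise.
\end{proof}

Set
\[
q=Q(\max(a,n^{-1/2})),\qquad r=\tau n^{-1/2}+a^2,\qquad G(x)=\Phi(x)-\tfrac16k_n(x^2-1)\Phi'(x).
\]
By \eqref{eq-LQ}, $k_n^2\le q$ and $\max(a^2,1/n)\le8q$.

\begin{lem}\label{le-edge}
For $|z|\le\sqrt n$, we have $|\p(T\le z)-G(z-\mu(z))|\le C(q+\tau n^{-1/2})$.
\end{lem}
\begin{proof}
We may assume that $q$ is small, so that $n$ is large. Let $d=\psi(Y-t)+t-Y$ and $\bar d=d-\e d$. By Lemma \ref{le-phi}(b), $|d|\le8\Y\min(1,a^2\Y^2)$. Hence $\e|Y\bar d|+\e\bar d^2\le Cq$. Let $g$ be the characteristic function of $Y+\bar d$. Since $\e\bar d=0$,
\begin{equation}\label{eq-cf0}
|g(s)-\e e^{isY}|\le\tfrac12s^2\e\bar d^2+|s|\,|\e(e^{isY}-1)\bar d|\le Cs^2q .
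\end{equation}
Also $|\e e^{isY}-1+s^2/2|\le s^2L(|s|)$. Therefore $|g(s)|\le e^{-s^2/4}$ for $|s|\le1/\tau$. Expanding $e^{isY/\sqrt n}$ to third order on $\{|Y|\le\sqrt n\}$ and to second order elsewhere, we get
\begin{equation}\label{eq-cf1}
n\{g(s/\sqrt n)-e^{-s^2/(2n)}\}=k_n(is)^3/6+O((s^2+s^4)q),\qquad s\in\R.
\end{equation}
For complex $x,y$,
\begin{equation}\label{eq-pow}
|x^n-y^n-ny^{n-1}(x-y)|\le n^2|x-y|^2\max(|x|,|y|)^{n-2}.
\end{equation}
Let $F$ be the distribution function of $W(z)-\mu(z)$. The Fourier--Stieltjes transforms of $F$ and $G$ are $\hat F(s)=g(s/\sqrt n)^n$ and $\hat G(s)=e^{-s^2/2}(1+k_n(is)^3/6)$. By \eqref{eq-cf1}, \eqref{eq-pow} and $k_n^2+1/n\le9q$,
\[
|\hat F(s)-\hat G(s)|\le Cq(s^2+s^8)e^{-s^2/8},\qquad|s|\le\sqrt n/\tau .
\]
Esseen's smoothing inequality \citep[Section XVI.3]{Feller} states that
\begin{equation}\label{eq-smooth}
\sup|F-G|\le\frac1\pi\int_{-A}^A\frac{|\hat F(s)-\hat G(s)|}{|s|}\,ds+\frac{24\sup|G'|}{\pi A},\qquad A>0.
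\end{equation}
Take $A=\sqrt n/\tau$, and use \eqref{eq-sand} and the continuity of $G$.
\end{proof}

The next lemma controls the dependence on $z$. Its last inequality is one-sided, and for this reason it needs no smoothness when $\lambda$ is bounded.

\begin{lem}\label{le-shift}
Let $|z|\le\sqrt n$ and $\Gamma=n^{-1}\sum_i\langle Y_i\rangle^2$.

(a) $|\mu(z)|\le C\lambda L(a)+Ca^2|z|$.

(b) If $\lambda\le K$, then $B_n=-\lambda^2k_n/6+O(q)$ and $\rho_n\le C\delta_n$.

(c) If $\lambda\le K$ or Assumption \ref{as-2} holds, then $|\mu(z)-B_n|\le C(1+|z|)q$, and for every sample
\[
\sgn(z)\{W(z)-W(0)\}\le C(1+|z|)\,r\,\Gamma .
\]
\end{lem}
\begin{proof}
We have $B_n=\sqrt n\,\e[\psi(Y)-Y]$, so $|B_n|\le\lambda L(a)$ by Lemma \ref{le-phi}(b). For (b), use Lemma \ref{le-phi}(d) on $\{|Y|\le\sqrt n\}$ and $|\psi(Y)-Y|\le Y^2/\sqrt n$ elsewhere. Note also that $q\le\max(1,K^2)Q(n^{-1/2})$.

Let $\eta=\psi(Y-t)+t-\psi(Y)$. By Lemma \ref{le-phi}(a),
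\begin{equation}\label{eq-eta}
|\eta|\le4a^2|t|\Y^2+Ca\Y^2\min(1,a^2\Y^2).
\end{equation}
Thus $|\mu(z)-B_n|\le Ca^2|z|+C\lambda Q(a)$. This proves (a), and the first part of (c) when $\lambda\le K$. Monotonicity of $\psi$ gives $\sgn(t)\eta\le|t|$. Combining this with \eqref{eq-eta},
\[
\sgn(t)\eta\le4a^2|t|\Y^2+\min(|t|,Ca^3\Y^4)\le C(a^2|t|+|t|^{1/2}a^{3/2})\Y^2 .
\]
Since $\sqrt n|t|^{1/2}a^{3/2}=|z|^{1/2}\lambda^{3/2}n^{-1/2}$, summation gives the second part of (c) when $\lambda\le K$. Under Assumption \ref{as-2}, both parts follow from $|\eta|\le4Ka^2|t|\Y^2$.
\end{proof}

\subsection{Proofs of Theorems \ref{th-exact} and \ref{th-gen} and Corollary \ref{co-clt}}
\begin{proof}[Proof of the upper bounds]
Suppose that $|\mu(z)|\le\gamma(1+|z|)$ for $|z|\le\sqrt n$, where $\gamma>0$. We claim that
\begin{equation}\label{eq-gam}
\max\{D_n(u),D_n(u_n)\}\le C(\gamma+|k_n|+q+\tau n^{-1/2}).
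\end{equation}
We may assume $\gamma\le1/3$. For $|z|\le\sqrt n$,
\[
|\Phi(z-\mu(z))-\Phi(z)|\le\gamma(1+|z|)\Phi'\big((|z|-1)_+/2\big)\le C\gamma .
\]
So Lemma \ref{le-edge} gives the required bound on $|\p(T\le z)-\Phi(z)|$ in this range. It extends to all $z$ by monotonicity, because $\Phi(-\sqrt n)\le1/n\le8q$.

Next, $v=\sqrt n(u_n-u)/\sigma$ is a zero of the non-increasing function $\mu(z)-z$. This function is positive at $-3\gamma$ and negative at $3\gamma$. Hence $|v|\le3\gamma$ and $D_n(u_n)\le D_n(u)+3\gamma$, which proves \eqref{eq-gam}.

By Lemma \ref{le-shift}(b) and (c), the choice $\gamma=|B_n|+Cq$ gives \eqref{eq-up} and the upper bound in \eqref{eq-two}. For \eqref{eq-gen}, take $\gamma=C(\lambda L(a)+q)$ by Lemma \ref{le-shift}(a). Then use \eqref{eq-tau} and $q\le L(n^{-1/2})+\lambda L(a)$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
For \eqref{eq-low} let $m$ be arbitrary, and for \eqref{eq-two} let $m=u$. Put
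\[
v=\sqrt n(m-u)/\sigma,\qquad D=D_n(m)=\sup_z|\p(T\le z)-\Phi(z-v)|,\qquad \varepsilon=D+r+\rho_n^2 .
\]

\emph{Step 1: $q\le C\varepsilon$.} Let $f(x)=e^{-x^2/2}$ and $W=W(0)$. Let $T'$ be the point of $[-\sqrt n,\sqrt n]$ nearest to $T$. It lies between $0$ and $T$, so $\sgn(T')\{W(T')-T'\}\ge0$. Lemma \ref{le-shift}(c) then gives
\[
|W|\ge|T'|-\eta(1+|T'|),\qquad \eta=Cr\Gamma .
\]
It follows that $f(W)\le f(T')+C\eta$. Indeed, this is trivial for $\eta>1/2$. Otherwise use that $|f'(x)|\le C/(1+|T'|)$ for $x\ge(|T'|-1)_+/2$.

Now $f(T')\le f(T)+e^{-n/2}$ and $\e\Gamma\le2$. Also $f$ has total variation $2$, and $\e f(Z+v)=2^{-1/2}e^{-v^2/4}\le\e f(Z)$. Therefore
\begin{equation}\label{eq-f1}
\e f(W)-\e f(Z)\le2D+Cr .
\end{equation}

For a bound in the other direction, put $A(s)=n\{\e e^{is\psi(Y)/\sqrt n}-e^{-s^2/(2n)}\}$. The expectation here equals $e^{isB_n/n}g(s/\sqrt n)$, with $g$ taken at $z=0$. So $|A(s)|\le C(1+s^4)\rho_n$ by \eqref{eq-cf1}, whose proof does not need $q$ small. By \eqref{eq-pow} and $1/n\le8\rho_n$,
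\[
\e e^{isW}-e^{-s^2/2}=e^{-s^2/2}A(s)+O((1+s^8)\rho_n^2).
\]
Integrate against $\Phi'(s)\,ds$. Since $\int e^{isx-s^2/2}\Phi'(s)\,ds=2^{-1/2}e^{-x^2/4}$ and $\e Y^2=1$, we obtain
\begin{equation}\label{eq-f2}
\e f(W)-\e f(Z)=\frac1{\sqrt2}\,\e\Big[n\Big(e^{-\psi(Y)^2/(4n)}-1+\frac{Y^2}{4n}\Big)\Big]+O(\rho_n^2+1/n).
\end{equation}
By Lemma \ref{le-phi}(c), the variable in square brackets is at least
\[
(Y^2-\psi(Y)^2)/4\ge cY^2\min(1,a^2Y^2).
\]
Since $|\psi(Y)|\le|Y|$, it is also at least
\[
n\{e^{-Y^2/(4n)}-1+Y^2/(4n)\}\ge cY^2\min(1,Y^2/n).
\]
Its expectation is thus at least $cq$. Comparing \eqref{eq-f1} with \eqref{eq-f2} completes Step 1.

\emph{Step 2: skewness and bias.} Suppose that $\varepsilon$ is below a small constant, so that $|B_n|\le1$. Lemmas \ref{le-edge} and \ref{le-shift}(c) and Step 1 give, for $z\in\{0,1\}$,
\[
\Phi(z-v)=\Phi(z-B_n)-\tfrac16k_n(z^2-1)\Phi'(z)+O(\varepsilon).
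\]
The case $z=1$ yields $|B_n-v|\le C\varepsilon$, and then $z=0$ yields $|k_n|\le C\varepsilon$. Hence $|B_n|\le C\varepsilon$, either because $v=0$ or by Lemma \ref{le-shift}(b). Thus $\rho_n\le C\varepsilon$ when $\varepsilon$ is small. In all cases, therefore,
\[
\min(1,\rho_n)\le C_1(D+r+\rho_n^2)\qquad\text{for some }C_1\ge1 .
\]

\emph{Step 3: conclusion.} Let $c_1=1/(2C_1)$. If $\rho_n\le c_1$, we get $\rho_n\le2C_1(D+r)$. This proves \eqref{eq-low}, because there $\delta_n\le\rho_n\le C\delta_n$ and $a^2\le Kn^{-1/2}$. For \eqref{eq-two} it remains to treat $\rho_n>c_1$. If $\delta_n+Q(a)\le c\le c_1/2$, then $|B_n|\ge c_1/2$. Lemma \ref{le-edge} at $z=0$ gives $D\ge\Phi(c_1/2)-1/2-C(c+r)$, which suffices when $c$ is small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co-clt}]
(i) Since $\delta_n+Q(a)+r\to0$, the first claim follows from \eqref{eq-two}. With a third moment, Lemma \ref{le-phi}(b), (d) and dominated convergence give $B_n=-\sqrt na^2(\e Y^3+o(1))/6$.

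(ii) By dominated convergence, $\sqrt nq\to0$ and $\sqrt nk_n\to\e Y^3$. Fix $A_0>1$. By \eqref{eq-cf0} and the non-lattice condition, $|g|$ is bounded away from $1$ on $1/\tau\le|s|\le A_0$, uniformly for large $n$ and $|z|\le\sqrt n$. Apply \eqref{eq-smooth} with $A=A_0\sqrt n$, and let $A_0\to\infty$ after $n\to\infty$. The error in Lemma \ref{le-edge} becomes $o(n^{-1/2})$.

Now insert $\mu(z)=-\lambda^2k_n/6+O((1+|z|)q)$ and expand $G$. The range $|z|>\sqrt n$ is again covered by monotonicity. Finally, $|z^2-1-\lambda^2|\Phi'(z)$ is largest at $z=0$.
\end{proof}

\subsection{Proofs of Theorems \ref{th-md} and \ref{th-one} and Corollary \ref{co-md}}
Let $1\le z\le\sqrt n$, so that $b=\max(a,t)\le1$. Put
\[
\ell=L(b),\quad V=Y-t,\quad\zeta=\psi(V),\quad \mathcal A=\{t|Y|\le1\},\quad M=\e e^{t\zeta},\quad M_1=\e[e^{t\zeta};\mathcal A^c].
\]
If $t\le a$, then \eqref{eq-env} and Bernoulli's inequality give $e^{t\zeta}\le1+tV+taV^2/2$. This is at most $CtbY^2$ on $\mathcal A^c$. If $t>a$, use $e^{t\zeta}\le1\le t^2Y^2$ when $tY<-1$, and $\zeta\le\psi(Y)$ when $tY>1$. In both cases
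\begin{equation}\label{eq-M1}
nM_1\le Cz\Lambda Q(b)+J .
\end{equation}

When $M<\infty$, let $\tilde\p$ be the law under which the $Y_i$ are i.i.d.\ with density $e^{t\zeta}/M$ relative to their original law. Let $U=W(z)-z=n^{-1/2}\sum_i\psi(Y_i-t)$. Then
\begin{equation}\label{eq-tilt}
\p(U\ge0)=M^n\,\tilde\e f_z(U),\qquad f_z(x)=e^{-zx}\mathbf 1(x\ge0),
\end{equation}
and likewise with strict inequalities.

\begin{lem}\label{le-tilt}
Suppose that $\ell\le c$ and $M_1\le c$. Let $\Pi$ be either $\p(T>z)$ or $\p(T\ge z)$, divided by $M^ne^{z^2/2}(1-\Phi(z))$. Then
\begin{align}
|\Pi-1|&\le C(\Lambda\ell/z+\Lambda^2\ell^2+nM_1),\label{eq-Pi2}\\
\Pi-1&\le C(\Lambda\ell/z+nM_1/z^2).\label{eq-Pi1}
\end{align}
\end{lem}
\begin{proof}
Lemma \ref{le-phi}(b) gives $\e|\zeta-V|\le CaL(a)$ and $\e|\zeta^2-V^2|\le CQ(a)$. Also $\e[|V|;\mathcal A^c]\le2tL(t)$, $\e[V^2;\mathcal A^c]\le4L(t)$ and $t\le b\le3\ell$. Hence
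\[
\e[\zeta;\mathcal A]=-t+O(b\ell),\qquad \e[\zeta^2;\mathcal A]=1+O(\ell),\qquad \e[|\zeta|^3;\mathcal A]\le C\ell/t .
\]
On $\mathcal A$ we have $|t\zeta|\le2$. Expanding $e^{t\zeta}$ gives
\[
\e[e^{t\zeta};\mathcal A]=1+O(tb),\qquad\e[\zeta e^{t\zeta};\mathcal A]=O(b\ell),\qquad\e[\zeta^2e^{t\zeta};\mathcal A]=1+O(\ell).
\]
So under $\tilde\p(\cdot\mid\mathcal A)$, the variable $\zeta$ has mean $O(b\ell)$, variance $1+O(\ell)$ and third absolute moment $O(\ell/t)$. Moreover $p:=\tilde\p(\mathcal A^c)\le2M_1\le1/4$.

Define
\[
H(x)=\e f_z(Z+x)=\int_0^\infty e^{-zy}\Phi'(y-x)\,dy .
\]
Then $H(0)=e^{z^2/2}(1-\Phi(z))\ge c/z$ and $0\le H\le\Phi'(0)/z$. The difference $\Phi'(y-x)-\Phi'(y)$ has the sign of $yx-x^2/2$ and is no larger in modulus. Also $H(0)\ge\Phi'(0)(z^{-1}-z^{-3})$. Consequently
\begin{equation}\label{eq-H}
|H(x)-H(0)|\le|x|z^{-2}+x^2z^{-1},\qquad H(x)-H(0)\le\min(|x|z^{-2},z^{-3}).
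\end{equation}

Let $N$ be the number of indices with $t|Y_i|>1$. Under $\tilde\p$, condition on the set of these indices and on the corresponding observations. Let $\Theta$ and $s^2$ be the conditional mean and variance of $U$.

If $N\le n/2$, then $s^2=1+O(\ell+N/n)$ and $s^2\ge1/3$. By the classical Berry--Esseen theorem, the conditional law of $U$ is within $C\ell/(t\sqrt n)=C\ell/z$ of $N(\Theta,s^2)$ in Kolmogorov distance. The densities of $N(\Theta,s^2)$ and $N(\Theta,1)$ differ by at most $C|s^2-1|$. Since $f_z$ has total variation $2$ and integral $1/z$, the conditional expectation of $f_z(U)$ is $H(\Theta)+O((\ell+N/n)/z)$.

Chebyshev's inequality gives $\tilde\p(N>n/2)\le16p/n\le16p/z$. Thus
\[
\tilde\e f_z(U)=\tilde\e H(\Theta)+O((\ell+p)/z),
\]
and the same holds for the strict version of $f_z$. On $\{N=0\}$ we have $\Theta=O(\Lambda\ell)$, while $\tilde\p(N\ge1)\le np$.

For \eqref{eq-Pi2}, use the first bound in \eqref{eq-H} on $\{N=0\}$ and $0\le H\le1/z$ elsewhere. For \eqref{eq-Pi1}, use the second bound in \eqref{eq-H} on both events, together with $p\le np/z^2$. In each case \eqref{eq-sand} and \eqref{eq-tilt} finish the proof.
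\end{proof}

\begin{proof}[Proof of Theorem \ref{th-md}]
We have $\ell\le R$, and $nM_1\le CR$ by \eqref{eq-M1}. So \eqref{eq-Pi2} gives $\Pi=1+O(R)$, and it remains to expand $M^n$.

Let $\omega=e^{t\zeta}-1-tV-t^2V^2/2$. On $\{b|Y|\le1\}$ we have $b|V|\le2$, and Lemma \ref{le-phi}(d) gives
\[
\omega=\tfrac16t(t^2-a^2)V^3+O(tb^3V^4)=\tfrac16t(t^2-a^2)Y^3+O(tb^3\Y^4).
\]
On $\mathcal A\cap\{b|Y|>1\}$ we have $|\omega|\le Ct|Y|\le CtbY^2$. On $\mathcal A^c$ we have $|\omega|\le e^{t\zeta}+CtbY^2$. Since $b^2\le8Q(b)$, taking expectations gives
\[
M=1-\tfrac12t^2+\tfrac16t(t^2-a^2)\kappa(b)+O(tbQ(b)+M_1).
\]
By \eqref{eq-LQ}, $|M-1|\le C(t^2+tb\ell+M_1)$. This is small, and its square is $O(tbQ(b)+M_1)$. Hence
\[
n\log M=-\frac{z^2}2+\frac{z(z^2-\lambda^2)\kappa(b)}{6\sqrt n}+O(R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-one}]
Here $a=t=b$ and $\Lambda=z$. By \eqref{eq-env},
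\begin{equation}\label{eq-Mplus}
M\le\e e^{\varphi_+(aV)}=1-a^2/2+a^4/2\le1,\qquad M^n\le e^{-z^2/2+z^4/(2n)} .
\end{equation}
By \eqref{eq-M1}, $M_1\le nM_1/z^2\le C\ell$. So \eqref{eq-Pi1} proves the theorem when $\ell\le c_0$, for a small absolute constant $c_0$.

Let $\ell>c_0$. It now suffices to show that $\p(U\ge0)\le Cz^{-1}e^{-z^2/2+z^4/n}$. If $a\ge c_0/72$, this follows from $\p(U\ge0)\le M^n$ and $z\le Ce^{a^2z^2/2}=Ce^{z^4/(2n)}$.

Assume $a<c_0/72$, and let $\mathcal B=\{a|Y|\ge c_0/2\}$. Then $\e[Y^2;\mathcal B]\ge c_0/2$, and $|V|\ge|Y|/2$ on $\mathcal B$. Since $e^{\varphi_+(x)}\ge x^2/4$,
\[
\e[e^{\varphi_+(aV)};\mathcal B]\ge2c_1a^2,\qquad c_1=c_0/64 .
\]
If $\e[e^{\varphi(aV)};\mathcal B]\le c_1a^2$, the first bound in \eqref{eq-Mplus} improves by $c_1a^2$. Then $M^n$ gains the factor $e^{-c_1z^2}\le C/z$, as required.

Otherwise $\tilde\p(\mathcal B)\ge c_1a^2$. On $\mathcal B$ we have $|\varphi(aV)|\ge c_0/6$ by Lemma \ref{le-phi}(b). On $\{|Y|\le2\}$ we have $|\varphi(aV)|\le3a\le c_0/24$, and this event has $\tilde\p$-probability at least $\frac34e^{-3a}\ge\frac12$. So $\varphi(aV)$ lies in any given interval of length $c_0/12$ with $\tilde\p$-probability at most $1-c_1a^2$.

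The Kolmogorov--Rogozin inequality \citep{Rog} states that if every interval of a given length has probability at most $1-\epsilon$ for one summand, then it has probability at most $C(n\epsilon)^{-1/2}$ for the sum of $n$ i.i.d.\ copies. Thus $zU=\sum_i\varphi(a(Y_i-t))$ lies in any interval of length $c_0/12$ with $\tilde\p$-probability at most $C/z$. Summing over consecutive intervals gives $\tilde\e f_z(U)\le C/z$. Now apply \eqref{eq-tilt} and \eqref{eq-Mplus}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co-md}]
(i) For $z\le1$ use \eqref{eq-gen}. For $1\le z\le\lambda$ we have $b=a$ and $J=0$. By \eqref{eq-LQ}, both $R$ and the exponent in Theorem \ref{th-md} are $O(z\lambda L(a))$.

(ii) Here the exponent vanishes and $R\le2z^2Q(a)+L(a)$, which proves sufficiency. For necessity, let $M'=\e e^{-\varphi(aY+a^2)}$ be the analogue of $M$ for the lower tail. By \eqref{eq-Pi1} and \eqref{eq-M1}, for large $n$,
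\begin{equation}\label{eq-prod}
\frac{\p(T>z)\,\p(T<-z)}{(1-\Phi(z))^2}\le(1+C\ell)^2\exp\{z^2+n(M+M'-2)\}.
\end{equation}
For $0<h\le1$ and all $x$,
\[
e^{\varphi(x-h)}+e^{-\varphi(x+h)}\le2\cosh\varphi(x)-2h+Ch(x^2+h).
\]
For $|x|\ge1$ this follows from monotonicity. For $|x|\le1$ it follows by integrating $(e^{\pm\varphi(y)})'=\pm1+y+O(y^2)$, which holds almost everywhere on $[-2,2]$ under Assumption \ref{as-2}. Next, $|\varphi(x)|\le\varphi_+(|x|)$ gives
\[
2\cosh\varphi(x)\le2+x^2-\frac{x^4/4}{1+|x|+x^2/2}\le2+x^2-\frac{x^2\min(1,x^2)}{10}.
\]
With $x=aY$ and $h=a^2$, we get $M+M'\le2-a^2-a^2Q(a)/10+Ca^4$. The right side of \eqref{eq-prod} is therefore at most $(1+o(1))e^{-z^2Q(a)/10}$. If the left side tends to $1$, then \eqref{eq-iff} holds.
\end{proof}

\section{Proofs for unknown variance}\label{sec-self}
\subsection{A lemma on perturbed self-normalized sums}
Let $\xi_i=Y_i/\sqrt n$, $S=\sum_{i\le n}\xi_i$ and $V_m=(\sum_{i\le m}\xi_i^2)^{1/2}$. We use three known facts.

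First, let $\eta_1,\dots,\eta_m$ be i.i.d.\ and centered, and let $\gamma=m^{-1/2}\e|\eta_1|^3/(\e\eta_1^2)^{3/2}$. Theorem 2.3 of \cite{JSW} gives, for $0\le y\le\gamma^{-1/3}$,
\begin{equation}\label{eq-JSW}
\p\Big(\sum\eta_i\ge y\big(\textstyle\sum\eta_i^2\big)^{1/2}\Big)=(1-\Phi(y))\{1+O((1+y)^3\gamma)\}.
\end{equation}
Second, Theorem 2.16 of \cite{PLS} gives
\begin{equation}\label{eq-PLS}
\p(|S|\ge y(4+V_n))\le4e^{-y^2/2},\qquad y>0 .
\end{equation}
Third, for independent $Z_i\ge0$, Chernoff's bound and $e^{-x}\le1-x+x^2/2$, $x\ge0$, give
\begin{equation}\label{eq-lt}
\p\Big(\sum Z_i\le\sum\e Z_i-y\Big)\le\exp\Big(-\frac{y^2}{2\sum\e Z_i^2}\Big),\qquad y>0 .
\end{equation}

\begin{lem}\label{le-pert}
Let $h_i=h(Y_i)$ for a measurable $h$, with $|h_i|\le K|\xi_i|$. Let $x\ge0$ and $w=1+x$. Suppose that
\[
w^2L(w/\sqrt n)+wn\e|h_1|\le\Delta\le c .
\]
Then $w^3\le3\Delta\sqrt n$, $\p(V_n<1/2)\le C\Delta(1-\Phi(x))$, and
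\[
\p\Big(\sum_{i\le n}(\xi_i+h_i)\ge xV_n\Big)=(1-\Phi(x))\{1+O(\Delta)\}.
\]
\end{lem}
\begin{proof}
As $L(1)\ge3/8$, we have $w\le\sqrt n$, and the first claim follows from \eqref{eq-LQ}. In particular $w^2\le n/2$.

Call $i$ \emph{small} if $w|\xi_i|\le1/(8+8K)$, and \emph{large} otherwise. Let $p$ be the probability that a given index is large. Since $L(w/\sqrt n)=n\e[\xi_1^2\min(1,w|\xi_1|)]$,
\begin{equation}\label{eq-mom}
\begin{aligned}
n\e[|\xi_1|^j;\text{large}]&\le C\Delta w^{-j}\quad(j=0,1,2),\\
n\e[|\xi_1|^j;\text{small}]&\le C\Delta w^{-j}\quad(j=3,4).
\end{aligned}
\end{equation}
Apply \eqref{eq-lt} to the variables $\xi_i^2\mathbf 1(i\text{ small})$. This gives $\p(V_n<1/2)\le e^{-c'w^4/\Delta}$ for some $c'=c'(K)>0$. For small $\Delta$ the bound is at most $C\Delta(1-\Phi(x))$, which is the second claim.

\emph{Step 1: only small indices.} Let $\p_0$ be the law conditional on all indices being small. We show that for $n/2\le m\le n$ and $0\le y\le x$,
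\begin{equation}\label{eq-small}
\p_0\Big(\sum_{i\le m}(\xi_i+h_i)\ge yV_m\Big)=(1-\Phi(y))\{1+O(\Delta)\}.
\end{equation}
Sums in this step run over $i\le m$. The idea is to double the perturbation, so that the surplus pays for the change in the denominator. Put
\[
\mu_\pm=\e_0(\xi_1\pm2|h_1|),\qquad\eta_i^\pm=\xi_i\pm2|h_i|-\mu_\pm,\qquad V^\pm=\Big(\sum(\eta_i^\pm)^2\Big)^{1/2}.
\]
By \eqref{eq-mom} and $\e\xi_1=0$, we have $n|\mu_\pm|\le C\Delta/w$. For small $i$,
\begin{equation}\label{eq-sq}
|(\xi_i\pm2|h_i|)^2-\xi_i^2|\le4(1+K)|\xi_ih_i|\le|h_i|/(2w).
\end{equation}
Hence $n\e_0(\eta_1^\pm)^2=1+O(\Delta)$ and $n\e_0|\eta_1^\pm|^j\le C\Delta w^{-j}$ for $j=3,4$. The same estimates hold for $\xi_1$. By \eqref{eq-lt}, the event $\mathcal G=\{\min(V_m,V^+,V^-)\ge1/2\}$ satisfies $\p_0(\mathcal G^c)\le C\Delta(1-\Phi(x))$.

On $\mathcal G$, \eqref{eq-sq} and the triangle inequality in $\R^m$ give
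\[
|V^\pm-V_m|\le w^{-1}\sum|h_i|+\sqrt n|\mu_\pm| .
\]
Since $y\le w\le\sqrt n$, it follows that
\[
\sum\eta_i^--yV^--2n|\mu_-|\le\sum(\xi_i+h_i)-yV_m\le\sum\eta_i^+-yV^++2n|\mu_+| .
\]
Let $\beta=4n\max|\mu_\pm|=O(\Delta/w)$. On $\mathcal G$, the event in \eqref{eq-small} contains $\{\sum\eta_i^-\ge(y+\beta)V^-\}$ and is contained in $\{\sum\eta_i^+\ge(y-\beta)V^+\}$.

Apply \eqref{eq-JSW} to these two events, with $\gamma\le C\Delta w^{-3}$. If $y-\beta<0$, apply it to $-\eta_i^+$ at thresholds decreasing to $\beta-y$, and take complements within $\mathcal G$. Since $1-\Phi(y\pm\beta)=(1-\Phi(y))\{1+O(\Delta)\}$, we obtain \eqref{eq-small}.

\emph{Step 2: large indices.} By \eqref{eq-small} and $np\le C\Delta$, samples with no large index contribute $(1-\Phi(x))\{1+O(\Delta)\}$.

Now condition on the set of large indices, and suppose it has $k\ge1$ elements. By symmetry we may take them to be the last $k$. Put $x_k=(x^2-(1+K)^2k)_+^{1/2}$. If $x_k>0$, then $k\le n/2$, and the Cauchy--Schwarz inequality gives
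\[
xV_n\ge x_kV_{n-k}+(1+K)\sqrt k\Big(\sum_{i>n-k}\xi_i^2\Big)^{1/2}\ge x_kV_{n-k}+\sum_{i>n-k}(\xi_i+h_i).
\]
So the event in the lemma implies $\sum_{i\le n-k}(\xi_i+h_i)\ge x_kV_{n-k}$. By \eqref{eq-small}, its conditional probability is at most $C(1-\Phi(x_k))$. This bound is trivially true if $x_k=0$.

We have $x^2-x_k^2\le(1+K)^2k$ and $x-x_k\le(1+K)\sqrt k$. Together with $1-\Phi(y)\asymp e^{-y^2/2}/(1+y)$ for $y\ge0$, this gives $1-\Phi(x_k)\le C^k(1-\Phi(x))$. Samples with a large index therefore contribute at most
\[
C(1-\Phi(x))\sum_{k\ge1}\frac{(Cnp)^k}{k!}\le C\Delta(1-\Phi(x)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th-self}}
By location and scale invariance we may take $X_i=Y_i$. Then $\hat\sigma^2=(nV_n^2-S^2)/(n-1)$. Write $w=1+z$, $t=z/\sqrt n$ and $\Delta=\Delta(z)$, and let
\[
\mathcal E=\{V_n\ge1/2,\ |S|\le n^{1/4}V_n\}.
\]
Lemma \ref{le-pert} with $h=0$ shows that $\sqrt n\ge w^3/(3\Delta)$. In particular $n$ is large and $t^2\le n^{-1/2}$. Since $4+V_n\le9V_n$ when $V_n\ge1/2$, the same lemma and \eqref{eq-PLS} give
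\begin{equation}\label{eq-E}
\p(\mathcal E^c)\le\p(V_n<1/2)+4e^{-\sqrt n/162}\le C\Delta(1-\Phi(z)).
\end{equation}
On $\mathcal E$ we have $\hat\sigma=V_n\{1+O(n^{-1/2})\}\ge1/3$. On this event define
\[
\Psi=\frac{\hat\sigma}{\sqrt n}\sum_{i=1}^n\psi(Y_i/\hat\sigma-t).
\]
By monotonicity, $\Psi>0$ implies $T_s>z$, and $T_s\ge z$ implies $\Psi\ge0$.

Let $\chi(y)=|y|\min(1,a^2y^2)$. Then $|\psi(y)-y|\le\chi(y)$ and $\chi(y+y')\le8\chi(y)+8\chi(y')$. Also $s\chi(y/s)\le9\chi(y)$ for $s\ge1/3$. Put $h_i=72\chi(Y_i)/\sqrt n$, so that
\[
0\le h_i\le72|\xi_i|,\qquad n\e h_1\le72\lambda L(a).
\]
On $\mathcal E$ we get $|\Psi-S+z\hat\sigma|\le\sum_ih_i+8z\hat\sigma t^2$. Hence, for an absolute constant $C_2>0$,
\[
|\Psi-S+zV_n|\le\sum_ih_i+C_2zn^{-1/2}V_n .
\]
Let $z_-=z(1-C_2n^{-1/2})\ge0$ and $z_+=z+C_2wn^{-1/2}$. Within $\mathcal E$,
\[
\Big\{\sum_i(\xi_i-h_i)\ge z_+V_n\Big\}\subset\{T_s>z\}\subset\{T_s\ge z\}\subset\Big\{\sum_i(\xi_i+h_i)\ge z_-V_n\Big\}.
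\]
Since $1+z_\pm\le2w$, Lemma \ref{le-pert} applies to both outer events, with $K=72$ and with $C\Delta$ in place of $\Delta$. Moreover $w|z_\pm-z|\le C\Delta$, so $1-\Phi(z_\pm)=(1-\Phi(z))\{1+O(\Delta)\}$. Together with \eqref{eq-E}, this proves \eqref{eq-smd} for both types of inequality.

For \eqref{eq-sbe}, note that $\Delta(z)\le(1+z)^3\Delta(0)$. We may assume $\Delta(0)\le c$. Define $z_0\ge0$ by $(1+z_0)^3\Delta(0)=c$. For $0\le z\le z_0$, \eqref{eq-smd} bounds the absolute error by
\[
C(1+z)^3(1-\Phi(z))\Delta(0)\le C\Delta(0).
\]
For $z>z_0$, both tail probabilities are at most $C(1-\Phi(z_0))\le C\Delta(0)$. Negative $z$ follow by reflection. The last inequality in \eqref{eq-sbe} follows from $L(a)\le\max(1,\lambda)L(n^{-1/2})$. \qed

\begin{thebibliography}{99}
\bibitem[Bahadur and Ranga Rao(1960)]{BR}
Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.

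\bibitem[Cai et al.(2026)]{CLX}
Cai, Z., Li, X. and Xu, L. (2026). Berry--Esseen bounds and moderate deviations for Catoni-type robust estimation. arXiv:2602.12589.

\bibitem[Catoni(2012)]{Catoni}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.

\bibitem[de la Pe\~na et al.(2009)]{PLS}
de la Pe\~na, V. H., Lai, T. L. and Shao, Q.-M. (2009). \emph{Self-Normalized Processes: Limit Theory and Statistical Applications}. Springer.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

\bibitem[Gao et al.(2022)]{GSS}
Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cram\'er-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. \emph{Ann. Statist.} 50, 673--697.

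\bibitem[Hall(1982)]{Hall}
Hall, P. (1982). \emph{Rates of Convergence in the Central Limit Theorem}. Pitman.

\bibitem[Hall and Barbour(1984)]{HB}
Hall, P. and Barbour, A. D. (1984). Reversing the Berry--Esseen inequality. \emph{Proc. Amer. Math. Soc.} 90, 107--110.

\bibitem[Hall and Wang(2004)]{HW}
Hall, P. and Wang, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. \emph{Ann. Probab.} 32, 1419--1437.

\bibitem[Huber(1964)]{Huber}
Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

\bibitem[Jing et al.(2003)]{JSW}
Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31, 2167--2215.

\bibitem[Rogozin(1961)]{Rog}
Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.} 6, 94--97.

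\bibitem[Talagrand(1995)]{Tal}
Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 689--702.

\bibitem[Van Parys and Zwart(2026)]{VPZ}
Van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

\bibitem[Zhou et al.(2018)]{ZBFL}
Zhou, W.-X., Bose, K., Fan, J. and Liu, H. (2018). A new perspective on robust $M$-estimation: finite sample theory and applications to dependence-adjusted multiple testing. \emph{Ann. Statist.} 46, 1904--1931.
\end{thebibliography}

\end{document}
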